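\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Real}{Re}
\numberwithin{equation}{section}

\begin{document}

\title[Solving GSIPs exactly with $n+1$ cuts]{Generalized semi-infinite programs
with polyhedral parameter sets are solved exactly with $n+1$ cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns polynomial generalized semi-infinite programs (GSIPs) with $n$
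decision variables and polyhedral parameter sets. The exchange algorithm of Hu, Nie and
Zhong converges asymptotically for such problems, provided that polynomial feasible
extensions exist and are equicontinuous. We replace these extensions by set-valued ones,
which are built from eigenvectors of Macaulay matrices and always exist.
On every instance, the resulting algorithm stops with an exact answer after at most $n+1$
cuts, with probability one over its own random choices. This bound is attained.
No convexity, constraint qualification or genericity of the data is needed.
Each cut is a polynomial system of low degree, whose number of new variables is independent
of $n$ but exponential in the dimension of the parameter.
We also show that finite termination is impossible in general with continuous
single-valued extensions, and that the branches of the disjunctive KKT relaxation can be
merged into one without using multipliers.
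\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a generalized semi-infinite program (GSIP), a constraint must hold for all
parameters in a set that moves with the decision. We consider the problem
\begin{equation}\label{eq:gsip}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & g(x,u)\ge 0\quad \forall u\in U(x),
\end{array}\right.
\end{equation}
where $f,g$ are polynomials, $X\subseteq\re^n$ is semialgebraic, and
\begin{equation}\label{eq:U}
U(x)=\{u\in\re^p \mid Au\ge b(x)\}.
\end{equation}
The matrix $A$ is constant, with rows $a_1^T,\ldots,a_m^T$, and the entries of $b$ are
polynomials. Let $v(x)\coloneqq\inf\{g(x,u)\mid u\in U(x)\}$.
The points $x\in X$ with $U(x)=\emptyset$ are feasible, and Farkas' lemma describes
them. The difficult part of the feasible set is
\begin{equation}\label{eq:F}
\mc F\coloneqq\{x\in X\mid U(x)\neq\emptyset,\ v(x)\ge 0\}.
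\end{equation}

Most global methods for \eqref{eq:gsip} descend from the exchange method of Blankenship
and Falk \cite{BF} for semi-infinite programs (SIPs), where $U$ is constant.
For Lipschitz SIPs on compact sets, it finds an $\epsilon$-feasible point in
$O(\epsilon^{-n})$ iterations; see \cite[Theorem~5]{TJK}.
A variant with max-min subproblems is exact after $n$ iterations if the SIP is convex
and has a Slater point \cite[Proposition~4]{TJK}. Another variant converges quadratically
near regular solutions \cite{SK}. For GSIPs, approximately optimal points can be computed
by restricting the right-hand side \cite{MT}. For polynomial GSIPs, exchange methods are
combined with Moment-SOS relaxations in \cite{HN,HNZ}.

\subsection{Feasible Extensions and Finite Termination}
Suppose a relaxation of \eqref{eq:gsip} has a minimizer $\hat x$, and
$g(\hat x,\bar u)<0$ for some $\bar u\in U(\hat x)$. A \emph{feasible extension} is a
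polynomial map $q$ such that $q(\hat x)=\bar u$, and $q(x)\in U(x)$ whenever $x\in X$ and
$U(x)\ne\emptyset$. The cut $g(x,q(x))\ge0$ removes $\hat x$ and keeps all of $\mc F$.
This device comes from bilevel optimization \cite{NWYZ,NYZ}.

The work closest to ours is that of Hu, Nie and Zhong \cite{HNZ}. They split the
Karush-Kuhn-Tucker (KKT) set of the problem defining $v(x)$ into branches, one for each
row basis of $A$, and run an exchange loop with feasible extensions on every branch.
By \cite[Theorem~4.5]{HNZ}, an accumulation point of such a loop solves its branch problem
if feasible extensions exist, the chosen ones are equicontinuous at that point, and $v$ is
continuous there. By \cite[Theorem~4.6]{HNZ}, the algorithm returns a global optimizer
\emph{if} all its loops terminate. Termination is proved there when $g$ is convex in $u$,
and when $g$ is concave in $u$ and the vertices of $U(x)$ are given by polynomials.

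These restrictions are not artifacts of the proofs. A feasible extension may fail to
exist at the first iterate (Example~\ref{ex:noext}). There is also an SIP on a
square for which no loop terminates, whatever continuous extensions are used
(Example~\ref{ex:never}). A general termination theorem therefore requires another kind
of cut.

\subsection{Set-Valued Feasible Extensions}
Let $Q(x)\subseteq U(x)^N$ be a set of $N$-tuples of parameters, which is nonempty whenever
$U(x)$ is nonempty. Then the condition
\begin{equation}\label{eq:setcut}
\exists\,(u^1,\ldots,u^N)\in Q(x):\qquad g(x,u^1)\ge0,\ \ldots,\ g(x,u^N)\ge0
\end{equation}
holds on $\mc F$. If $Q(x)$ is described by polynomial constraints in additional variables,
then \eqref{eq:setcut} can be used as a cut.

We construct such a $Q(x)$ from a positive polynomial $\theta$. If $v(x)<0$, then
$g(x,\cdot)/\theta$ has a negative minimum in the relative interior of some face of
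$U(x)$. The monomial vector of a minimizer is an eigenvector of a matrix whose entries are
polynomials in $x$. We let $Q(x)$ select one eigenvector for each eigenvalue, read a point
from it, and project this point onto $U(x)$. The minimizer can be missed only if its
eigenspace has dimension at least two. For each fixed $x$, however degenerate
$g(x,\cdot)$ and $U(x)$ may be, this happens only for $\theta$ in a hypersurface.
It follows that after $k$ random cuts, the wrongly accepted points form a set of dimension
at most $\dim X-k$.

The contributions of this paper are the following.
\begin{itemize}
\item Under the standing assumption of \cite{HNZ} alone, $\dim X+1\le n+1$ cuts describe
$\mc F$ exactly, for almost all choices of the polynomials $\theta$
(Theorem~\ref{thm:exact}). So the exchange algorithm terminates after at most $n+1$ cuts
(Theorem~\ref{thm:main}). The hypotheses on extensions, continuity and termination in
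\cite[Theorems~4.5 and 4.6]{HNZ} are not needed. One cut suffices when $g$ is quadratic in
$u$. There is also a deterministic choice of the $\theta$'s that terminates on all instances.
\item The bound $n+1$ is sharp for this algorithm, for every $n$ (Theorem~\ref{thm:sharp}).
\item The algorithm runs a single loop. The union of the KKT branches is given by one
system of inequalities in $(x,u)$ (Theorem~\ref{thm:kkt}). Reducing the number of branches
is posed as a problem in \cite[Section~6]{HNZ}.
\item The bound $n+1$ extends to several robust constraints, to unbounded polyhedra, and to
nonlinear parameter sets in which the strictly feasible points are dense.
\end{itemize}

The existence of some finite procedure for \eqref{eq:gsip} follows from quantifier
elimination. The standard bounds for it give Boolean formulas of size exponential in $np$,
with polynomials of degree exponential in $p$ \cite[Chapter~14]{BPR}.
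Our relaxations are conjunctions of equations and weak inequalities of low degree. They are
compact when $X$ is compact, and their number of variables is linear in $n$. This number is
exponential in $p$, so our cuts are much larger than those of \cite{HNZ}, and we make no
claim about practical speed. As in \cite{HNZ}, polynomial subproblems are assumed to be
solved globally.

Several ingredients are known. The matrices are Macaulay's \cite{Mac}. Their pencils, and
the related characteristic polynomials of forms, appear in \cite{Canny,Cuk,Qi}.
Eigenvectors attached to faces are used to test copositivity of a fixed matrix in
\cite{Kaplan} and of a fixed tensor in \cite{SQ}. Division by a generic positive polynomial
is used in \cite{HRSS,BSW} to find a point in each region cut out by hypersurfaces.
The dimension count that leads to $n+1$ is of the kind used for correct test sequences
\cite{HS} and separating invariants \cite{DG}. What we add is a closed system that selects
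the eigenvectors for all $x$ at once, and the termination theorems that follow from it.

The paper is arranged as follows. Section~\ref{sec:pre} collects background.
Section~\ref{sec:cuts} describes the KKT set and constructs the cuts.
Section~\ref{sec:alg} gives the algorithm and its convergence properties.
Section~\ref{sec:ext} treats more general GSIPs. Examples are given in
Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\ldots,m\}$ and use $\|\cdot\|$ for the Euclidean norm.
The vectors $e_0,\ldots,e_r$ form the standard basis of $\re^{r+1}$, and $\mathrm{Id}$ is an
identity matrix. The transpose of a complex vector is taken without conjugation.
For $I\subseteq[m]$, the symbols $A_I$ and $b_I$ denote the rows indexed by $I$. We call
$I$ \emph{independent} if the rows of $A_I$ are linearly independent; the empty set is
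independent. The degree of $g$ in $u$ is $\deg_u g$. The space $\re^0$ is a single point.

\subsection{Semialgebraic Sets}
We set $\dim\emptyset=-\infty$, so a set of negative dimension is empty.
The following facts are standard; see \cite[Sections~2.8 and 9.3]{BCR}.
\begin{enumerate}
\item[(D1)] A semialgebraic map does not increase the dimension of a semialgebraic set.
\item[(D2)] For a semialgebraic subset of $\re^l$, the following are equivalent: its
dimension is less than $l$; its interior is empty; it lies in the zero set of a nonzero
polynomial.
\item[(D3)] Let $\Omega\subseteq\re^l\times\re^{l'}$ be semialgebraic and let $j\in\N$. The
set $Y_j$ of points in $\re^l$ whose fiber in $\Omega$ has dimension $j$ is semialgebraic.
The part of $\Omega$ above $Y_j$ has dimension $\dim Y_j+j$.
\end{enumerate}

\subsection{Macaulay Matrices}
Fix an even integer $d\ge2$. For $r\in\N$, let $\mc H_r$ be the space of real forms of degree
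$d$ in $z=(z_0,\ldots,z_r)$, and let $L_r$ be its dimension. Put
\[
D\coloneqq(r+1)(d-2)+1,\qquad N=N_r\coloneqq\binom{(r+1)(d-1)}{r}.
\]
There are $N$ exponents $\alpha\in\N^{r+1}$ with $|\alpha|=D$. Let $[z]=(z^\alpha)_{|\alpha|=D}$
be the vector of the corresponding monomials. Each such $\alpha$ has an entry
$\alpha_i\ge d-1$; let $i(\alpha)$ be the largest index of such an entry. The
\emph{Macaulay matrix} of $h\in\mc H_r$ is the $N\times N$ matrix $M(h)$ defined by
\[
\big(M(h)[z]\big)_\alpha=\frac1d\,z^{\alpha-(d-1)e_{i(\alpha)}}\,
\frac{\partial h}{\partial z_{i(\alpha)}}(z).
\]
It is linear in $h$, it satisfies $M(z_0^d+\cdots+z_r^d)=\mathrm{Id}$, and
\begin{equation}\label{eq:kernel}
\nabla h(z)=0\quad\Longrightarrow\quad M(h)[z]=0 .
\end{equation}

Let $\|\rho\|_1$ be the sum of the absolute values of the coefficients of a form $\rho$.
Define the open set
\[
\Theta_r\coloneqq\{z_0^d+\cdots+z_r^d+\rho\mid \rho\in\mc H_r,\ \|\rho\|_1<1\}.
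\]
Every $\theta\in\Theta_r$ is positive on $\re^{r+1}\setminus\{0\}$, since
$|\rho(z)|\le\|\rho\|_1\max_i|z_i|^d$. The matrix $M(\theta)=\mathrm{Id}+M(\rho)$ is
invertible, since the absolute row sums of $M(\rho)$ are at most $\|\rho\|_1$.
For $\theta\in\mc H_p$ and $r\le p$, we write $\theta|_r=\theta(z_0,\ldots,z_r,0,\ldots,0)$.
This restriction is a linear surjection $\mc H_p\to\mc H_r$, and it maps $\Theta_p$ into
$\Theta_r$.

\section{Polynomial Descriptions of KKT Sets and Cuts}\label{sec:cuts}

In this section and the next, we work under the following assumption.
\begin{ass}\label{ass}
The functions $f,g,b$ are polynomials, and $X$ is semialgebraic. The set $U(x)$ in
\eqref{eq:U} is locally bounded on $X$, and it is nonempty for some $x\in X$.
\end{ass}
This is \cite[Assumption~3.1]{HNZ}, except that we leave out the trivial case where all
$U(x)$ are empty. It implies $\rank A=p$. We fix an even integer $d\ge\max\{2,\deg_u g\}$.
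We also fix an integer $\nu\le p$ such that $\nabla^2_{uu}g(x,u)$ has at most $\nu$ positive
eigenvalues for all $x\in X$ and $u\in U(x)$. The choice $\nu=p$ is always allowed, and a
smaller $\nu$ gives smaller cuts.

\subsection{The KKT Set as a Single Branch}
The KKT set of the problem defining $v(x)$ is
\[
\mc K(x)=\{u\mid \exists\mu:\ \nabla_ug(x,u)=A^T\mu,\ 0\le Au-b(x)\perp\mu\ge0\}.
\]
It contains all minimizers, because the constraints are linear. In \cite{HNZ}, the
multipliers are eliminated by writing $\mc K(x)$ as a union of up to $\binom mp$ sets.
We eliminate them with products of constraints. Such products are used in \cite{NieJac} to
obtain equations for critical points; here they also capture the signs of the multipliers.
Let $\mc R$ be the set of unit vectors that are orthogonal to $p-1$ linearly independent rows
of $A$. It has at most $2\binom m{p-1}$ elements.

\begin{theorem}\label{thm:kkt}
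A point $u\in U(x)$ belongs to $\mc K(x)$ if and only if
\begin{equation}\label{eq:kkt}
w^T\nabla_ug(x,u)\prod_{j:\ a_j^Tw<0}\big(a_j^Tu-b_j(x)\big)\ \ge\ 0
\qquad\forall w\in\mc R .
\end{equation}
\end{theorem}
\begin{proof}
Let $\mc T$ be the cone of all $w$ with $a_j^Tw\ge0$ for every $j$ that is active at $u$.
By Farkas' lemma, $u\in\mc K(x)$ if and only if $w^T\nabla_ug(x,u)\ge0$ on $\mc T$. The
product in \eqref{eq:kkt} is positive if $w\in\mc T$, and it is zero otherwise. So it
suffices to show that $\mc R\cap\mc T$ generates $\mc T$.

Given $w\in\mc T$, put $\sigma_j=1$ if $a_j^Tw\ge0$ and $\sigma_j=-1$ otherwise. The cone
$\{w'\mid\sigma_ja_j^Tw'\ge0\ \forall j\in[m]\}$ contains $w$ and lies in $\mc T$. It is
pointed since $\rank A=p$, so its extreme rays generate it. On each extreme ray, $p-1$
linearly independent constraints are tight. Hence each of these rays contains an element of
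$\mc R\cap\mc T$.
\end{proof}

The price for the single branch is a higher degree: a product in \eqref{eq:kkt} can have
up to $m-p+1$ factors.

\subsection{Eigenvectors of Pencils of Forms}\label{ssc:pencil}
We first show that a typical singular form has a Macaulay matrix of corank one. Let
\[
\Sigma_r\coloneqq\{h\in\mc H_r\mid \nabla h(1,y)=0\text{ for some }y\in\re^r,\
\dim\ker M(h)\ge2\}.
\]

\begin{lemma}\label{lem:codim}
The semialgebraic set $\Sigma_r$ has dimension at most $L_r-2$.
\end{lemma}
\begin{proof}
For $r=0$ we have $N=1$, so $\Sigma_0=\emptyset$. Let $r\ge1$ and consider
\[
h^\circ\coloneqq z_0^d+\cdots+z_r^d-(r+1)^{1-d}(z_0+\cdots+z_r)^d .
\]
Its gradient vanishes at $(1,\ldots,1)$. We claim that $\dim\ker M(h^\circ)=1$.
We have $M(h^\circ)=\mathrm{Id}-S$, where $S_{\alpha\beta}$ is the coefficient of $z^\beta$ in
\[
z^{\alpha-(d-1)e_{i(\alpha)}}\Big(\frac{z_0+\cdots+z_r}{r+1}\Big)^{d-1}.
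\]
So $S$ is nonnegative and its rows sum to one. Moreover, $S_{\alpha\beta}>0$ exactly when
$\beta$ arises from $\alpha$ by the following \emph{move}: take $d-1$ units from the entry
$i(\alpha)$ and distribute them over the entries in any way.

From every $\alpha$, the exponent $De_0$ can be reached by moves. Indeed, as long as
$i(\alpha)\ne0$, send the $d-1$ units to the entry $0$. This leads to an exponent with
$\alpha_j\le d-2$ for all $j\ge1$. If now $\alpha_j>0$ for some $j\ge1$, make a move that sends
$d-1-\alpha_j$ units to the entry $j$ and returns the others to the entry $0$. The next move
takes $d-1$ units from the entry $j$, and we send them to the entry $0$. Then the entry $j$
is zero, and the other entries with positive index are unchanged. Repeating this gives $De_0$.

Suppose $S\xi=\xi$ with $\xi$ real. The set of exponents where $\xi$ is maximal is closed under
moves, so it contains $De_0$. The same is true for the minimum. Thus $\xi$ is constant, and the
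claim follows.

Let $\mc V=\{h\in\mc H_r\mid\nabla h(e_0)=0\}$, a subspace of dimension $L_r-r-1$. The polynomial map
\[
\Phi:\re^r\times\mc V\to\mc H_r,\qquad
\Phi(y,h)=h(z_0,z_1-y_1z_0,\ldots,z_r-y_rz_0),
\]
is defined on a vector space of dimension $L_r-1$. Its image consists of all forms whose gradient
vanishes at some point $(1,y)$. The image contains $h^\circ$, so some minor of order $N-1$ of
$M(\Phi(y,h))$ is a nonzero polynomial in $(y,h)$. The set $\Sigma_r$ lies in the image under
$\Phi$ of the zero set of this minor. Now apply (D1) and (D2).
\end{proof}

For $G\in\mc H_r$, define the set of \emph{bad} forms
\[
\mc B(G)\coloneqq\{\theta\in\mc H_r\mid G+t\theta\in\Sigma_r\text{ for some }t>0\}.
\]
It is the image of $\Sigma_r\times(0,\infty)$ under $(h,t)\mapsto(h-G)/t$. Therefore
\begin{equation}\label{eq:bad}
\dim\mc B(G)\le L_r-1\qquad\text{for \emph{every} }G\in\mc H_r .
\end{equation}

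Next we select eigenvectors by polynomial constraints. For $G\in\mc H_r$ and
$\theta\in\Theta_r$, let $T\coloneqq M(\theta)^{-1}M(G)$. Let $\eta_0\in\re^N$ be the unit
vector indexed by the exponent $De_0$. Consider the following system in
$\lambda_l\in\cpx$ and $\xi_l,\eta_l\in\cpx^N$, where $l\in[N]$:
\begin{equation}\label{eq:spec}
\left\{\begin{array}{l}
\eta_l=(T^T-\lambda_l\mathrm{Id})\eta_{l-1}\ \ (l\in[N]),\qquad \eta_N=0,\\[2pt]
T\xi_l=\lambda_l\xi_l,\quad\|\xi_l\|^2=1,\quad\eta_0^T\xi_l\in[0,\infty)\ \ (l\in[N]).
\end{array}\right.
\end{equation}
After separating real and imaginary parts, it is a real polynomial system. It is always
solvable. To see this, list the eigenvalues of $T$ with multiplicities, apply the
Cayley--Hamilton theorem, and take unit eigenvectors with suitable phases. Put
\[
\pi(\xi)\coloneqq\big(\Real\xi_{(D-1)e_0+e_i}\big)_{i=0,\ldots,r}\in\re^{r+1},
\]
so that $\pi([(1,y)])=(1,\Real y)$ for $y\in\cpx^r$. Let $Z_\theta(G)$ be the set of all
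tuples $(z^1,\ldots,z^N)=(\pi(\xi_1),\ldots,\pi(\xi_N))$ given by solutions of \eqref{eq:spec}.
This set is nonempty, and always $z^l_0\ge0$.

\begin{lemma}\label{lem:capture}
Let $G\in\mc H_r$, $\theta\in\Theta_r$ and $P(y)=G(1,y)$. Let $O\subseteq\re^r$ be an open set
such that $P$ is negative at some point of $O$ and nonnegative on the boundary $\partial O$.
Suppose one of the following holds:
\begin{enumerate}
\item[(a)] $\theta\notin\mc B(G)$, and either $O$ is bounded or $\deg P<d$;
\item[(b)] $d=2$ and $O$ is bounded.
\end{enumerate}
Then there is a point $y\in O$ with $P(y)<0$ such that every tuple in $Z_\theta(G)$ contains a
positive multiple of $(1,y)$.
\end{lemma}
\begin{proof}
The function $P/\theta(1,\cdot)$ is continuous, and it tends to zero at infinity if
$\deg P<d$. So it attains a minimum $-t<0$ on the closure of $O$, at some point $y$. Since
$P\ge0$ on $\partial O$, we have $y\in O$. For $h\coloneqq G+t\theta$, the polynomial
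$h(1,\cdot)$ is nonnegative on $O$ and vanishes at $y$. Thus its partial derivatives vanish at $y$,
and Euler's identity gives $\nabla h(1,y)=0$.

We claim that $\dim\ker M(h)\le1$. In case (a), this holds because $h\notin\Sigma_r$. In case (b),
$M(h)$ is the symmetric matrix of the quadratic form $h$. A kernel of dimension at least two would
contain a nonzero vector $(0,w)$. Then $h(1,\cdot)$ would vanish on the line $y+\re w$, so
$P=-t\theta(1,\cdot)<0$ on this line. This is impossible, because the line meets $\partial O$.

Let $\xi\coloneqq[(1,y)]$. We have $M(h)=M(\theta)(T+t\,\mathrm{Id})$. By \eqref{eq:kernel} and the
claim, $\xi$ spans the eigenspace of the real matrix $T$ for the eigenvalue $-t$, over $\re$ and
hence over $\cpx$. Take any solution of \eqref{eq:spec}. Then
$\xi^T\eta_l=(-t-\lambda_l)\,\xi^T\eta_{l-1}$ and $\xi^T\eta_0=1$, so
\[
0=\xi^T\eta_N=\prod_{l=1}^N(-t-\lambda_l).
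\]
Hence $\lambda_l=-t$ for some $l$, and $\xi_l=\gamma\xi$ with $\gamma\ne0$. Finally,
$\gamma=\eta_0^T\xi_l\ge0$, and $\pi(\xi_l)=\gamma\,(1,y)$.
\end{proof}

\subsection{Critical Faces}
An independent set $I\subseteq[m]$ is called \emph{critical at $x$} if the face
\[
U_I(x)\coloneqq\{u\in U(x)\mid A_Iu=b_I(x)\}
\]
has dimension $p-|I|$, and $g(x,\cdot)$ is negative somewhere on $U_I(x)$ but nonnegative on its
relative boundary. Let
\[
\mc I\coloneqq\{I\subseteq[m]\mid I\text{ is independent},\ p-|I|\le\nu\}.
\]
For an independent $I$, put $r_I=p-|I|$ and $c_I(x)=A_I^T(A_IA_I^T)^{-1}b_I(x)$. Let $W_I$ be a
$p\times r_I$ matrix whose columns form a basis of $\ker A_I$. We take $c_\emptyset=0$ and
$W_\emptyset=\mathrm{Id}$. The map $y\mapsto c_I(x)+W_Iy$ parameterizes the affine space
$\{u\mid A_Iu=b_I(x)\}$. Let $G_I(x)\in\mc H_{r_I}$ be the form with
\[
G_I(x)(1,y)=g\big(x,\,c_I(x)+W_Iy\big).
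\]
Its coefficients are polynomials in $x$. If $I$ is critical at $x$, then
\begin{equation}\label{eq:O}
O=\{y\in\re^{r_I}\mid c_I(x)+W_Iy\in\operatorname{relint}U_I(x)\}
\end{equation}
is open and bounded. Moreover, $P=G_I(x)(1,\cdot)$ is negative somewhere in $O$ and nonnegative
on $\partial O$.

\begin{lemma}\label{lem:face}
If $x\in X$ and $v(x)<0$, then some $I\in\mc I$ is critical at $x$.
\end{lemma}
\begin{proof}
Start with $E=U(x)$. For $j=1,\ldots,m$ in turn, replace $E$ by
$E\cap\{u\mid a_j^Tu=b_j(x)\}$ if $g(x,\cdot)$ is negative somewhere on this intersection.
The final $E$ is a face on which $g(x,\cdot)$ takes a negative value. Among the constraints
that are tight on all of $E$, choose a maximal independent set $I$. Then the affine hull of $E$
is $\{u\mid A_Iu=b_I(x)\}$, and $E=U_I(x)$. At a relative boundary point of $E$, some constraint
$j$ is tight that is not tight on all of $E$. No replacement took place for this $j$, so
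$g(x,\cdot)\ge0$ at that point. Hence $I$ is critical at $x$.

It remains to show $r_I\le\nu$, and we may assume $r_I\ge1$. Take $O$ and $P$ as above.
For small $\epsilon>0$, the function $P(y)-\epsilon\|y\|^2$ attains its minimum over the closure
of $O$ at a point of $O$. At this point,
$W_I^T(\nabla^2_{uu}g)W_I\succeq2\epsilon\,\mathrm{Id}$. So $\nabla^2_{uu}g$ has at least $r_I$
positive eigenvalues there.
\end{proof}

\subsection{Spectral Cuts}
Fix $\theta\in\Theta_p$ and $I\in\mc I$, and write $r=r_I$ and $N=N_r$. For
$z=(z_0,z')\in\re\times\re^r$, consider the following system in $(u,\mu)\in\re^p\times\re^m$:
\begin{equation}\label{eq:proj}
\left\{\begin{array}{l}
z_0\big(z_0(u-c_I(x))-W_Iz'\big)=A^T\mu,\\[2pt]
0\le Au-b(x)\perp\mu\ge0,\qquad\|\mu\|^2\le\kappa^2\|A^T\mu\|^2 .
\end{array}\right.
\end{equation}
Here $\kappa$ is a constant, depending only on $A$, such that the last inequality holds for every
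$\mu$ whose support is independent. The other constraints are the KKT conditions for minimizing
the convex function $\frac12\|z_0(u-c_I(x))-W_Iz'\|^2$ over $U(x)$. By Carath\'eodory's theorem,
each minimizer has a multiplier with independent support. Consequently, when $U(x)\ne\emptyset$,
the points $u$ allowed by \eqref{eq:proj} are as follows:
\begin{equation}\label{eq:rule}
\begin{array}{ll}
\text{the projection of }c_I(x)+W_Iz'/z_0\text{ onto }U(x), & \text{if }z_0>0;\\
\text{all points of }U(x), & \text{if }z_0=0.
\end{array}
\end{equation}

Let $Q_{I,\theta}(x)$ be the set of tuples $(u^1,\ldots,u^N)$ for which there is a tuple
$(z^1,\ldots,z^N)\in Z_{\theta|_r}(G_I(x))$ such that each $u^l$ is allowed by \eqref{eq:proj}
with $z=z^l$. This is the set-valued feasible extension announced in the introduction. Define
\[
\mc C_I(\theta)\coloneqq\{x\mid\exists\,(u^l)\in Q_{I,\theta}(x):\ g(x,u^l)\ge0\ \ \forall l\in[N]\},
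\qquad
\mc C(\theta)\coloneqq\bigcap_{I\in\mc I}\mc C_I(\theta).
\]
We call the constraint $x\in\mc C(\theta)$ the \emph{spectral cut} of $\theta$, and we call
$x\in\mc C_I(\theta)$ its $I$th \emph{block}. In an optimization problem, a block is imposed through
\eqref{eq:spec}, $N$ copies of \eqref{eq:proj}, and the inequalities $g(x,u^l)\ge0$.

\begin{proposition}\label{prop:cut}
For every $\theta\in\Theta_p$ and $I\in\mc I$, the following hold.
\begin{enumerate}
\item[(i)] $\mc F\subseteq\mc C_I(\theta)$.
\item[(ii)] Suppose $I$ is critical at $x\in X$. If $\theta|_r\notin\mc B(G_I(x))$ or $d=2$, then
$x\notin\mc C_I(\theta)$.
\item[(iii)] The $I$th block has $O(N_r(N_r+m))$ new variables and constraints, where
$N_r\le(\mathrm e(d-1))^r$. Its constraints have degree at most
$\max\{1,\deg g\}\max\{1,\deg b\}+2$.
\item[(iv)] If $X$ is compact, then the solutions of the $I$th block with $x\in X$ form a compact set.
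\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $U(x)\ne\emptyset$, then $Q_{I,\theta}(x)$ is a nonempty subset of $U(x)^N$, by
\eqref{eq:rule} and the solvability of \eqref{eq:spec}.

(ii) Apply Lemma~\ref{lem:capture} to $G_I(x)$, $\theta|_r$ and the set $O$ in \eqref{eq:O}.
It gives a point $y$ such that $\bar u=c_I(x)+W_Iy$ lies in $U(x)$ and $g(x,\bar u)<0$.
By \eqref{eq:rule}, every tuple in $Q_{I,\theta}(x)$ contains $\bar u$.

(iii) The counts are read from \eqref{eq:spec} and \eqref{eq:proj}, using $p\le m$. Also,
\[
N_r\le(d-1)^r\frac{(r+1)^r}{r!}=(d-1)^r\prod_{j=1}^r\Big(1+\frac1j\Big)^j\le(\mathrm e(d-1))^r .
\]
The matrix $M(\theta|_r)$ is constant. So the entries of $T$ are polynomials in $x$ of degree at most
$\max\{1,\deg g\}\max\{1,\deg b\}$, and the degree bound follows.

(iv) The solution set is closed. The points $u^l$ are bounded by local boundedness of $U$, and the
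$\xi_l$ are unit vectors. The $\lambda_l$ are eigenvalues of the bounded matrices $T$, so they and
the $\eta_l$ are bounded. The first and last constraints in \eqref{eq:proj} then bound the multipliers.
\end{proof}

A generic polynomial of degree $d$ has $(d-1)^r$ complex critical points on an affine space of
dimension $r$. So the number of points in a block is within the factor $\mathrm e^r$ of this
B\'ezout number. A spectral cut has at most $\sum_{r\le\nu}\binom m{p-r}$ blocks.

\section{An Algorithm with Finite Termination}\label{sec:alg}

\subsection{The Main Algorithm}
The algorithm follows the outline of \cite[Algorithm~4.2]{HNZ}, from which Step~1 is taken. It has
one loop instead of one loop per branch, and it uses spectral cuts.

\begin{algorithm}\label{alg}
Choose $\theta_1,\theta_2,\ldots\in\Theta_p$, for instance independently and uniformly at random.
Then do the following.
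\begin{description}
\item[Step 1] Compute
\begin{equation}\label{eq:empty}
\bar f\coloneqq\inf\{f(x)\mid x\in X,\ A^T\mu=0,\ b(x)^T\mu=1,\ \mu\ge0\}.
\end{equation}
\item[Step 2] Set $k\coloneqq0$ and run the following loop.
\begin{description}
\item[Step 2.1] Solve the polynomial optimization problem
\begin{equation}\label{eq:Pk}
\left\{\begin{array}{cl}
\min & f(x)\\
\st & x\in X,\ u\in\mc K(x),\ g(x,u)\ge0,\\
& x\in\mc C(\theta_1)\cap\cdots\cap\mc C(\theta_k),
\end{array}\right.
\end{equation}
where $\mc K(x)$ is written as in Theorem~\ref{thm:kkt}. If it is infeasible, set
$\hat f\coloneqq+\infty$ and go to Step~3. Otherwise, let $x^k$ be the $x$-part of a minimizer.
\item[Step 2.2] Compute $v(x^k)$. If $v(x^k)\ge0$, set $\hat x\coloneqq x^k$ and
$\hat f\coloneqq f(x^k)$, and go to Step~3. Otherwise, increase $k$ by one and return to Step~2.1.
\end{description}
\item[Step 3] Output $f^*\coloneqq\min\{\bar f,\hat f\}$. If $\hat f\le\bar f$ and $\hat f<+\infty$,
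output $\hat x$. If $\bar f<\hat f$, output the $x$-part of a minimizer of \eqref{eq:empty}, if there is one.
\end{description}
\end{algorithm}

\subsection{Exactness and Finite Termination}
For $k\in\N$, let
\[
\mc F_k\coloneqq\{x\in X\mid U(x)\ne\emptyset,\ x\in\mc C(\theta_i)\text{ for }i=1,\ldots,k\}.
\]
By Proposition~\ref{prop:cut}(i), we have $\mc F_0\supseteq\mc F_1\supseteq\cdots\supseteq\mc F$.

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{ass} holds, and let $s=\dim X+1\le n+1$.
\begin{enumerate}
\item[(i)] There is a nonzero polynomial $\Delta$ on $\mc H_p^s$ such that, if
$\Delta(\theta_1,\ldots,\theta_s)\ne0$, then
\[
\dim(\mc F_k\setminus\mc F)\le\dim X-k\qquad(k=1,\ldots,s).
\]
In particular, $\mc F_s=\mc F$.
\item[(ii)] If $d=2$, then $\mc F_1=\mc F$ for every $\theta_1\in\Theta_p$.
\item[(iii)] If the sequence $(\theta_i)$ is dense in $\Theta_p$, then $\mc F_{k_0}=\mc F$ for an integer
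$k_0$ that depends only on $p$, $d$ and the sequence.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $x\in X$, let
\[
\mc B_x\coloneqq\bigcup_{I\in\mc I}\{\theta\in\mc H_p\mid\theta|_{r_I}\in\mc B(G_I(x))\}.
\]
The restriction maps are linear surjections, so \eqref{eq:bad} gives $\dim\mc B_x\le L_p-1$ for every
$x\in X$. Fix $k\in[s]$ and consider the semialgebraic set
\[
\Omega_k\coloneqq\{(x,\theta_1,\ldots,\theta_k)\in X\times\mc H_p^k\mid
\theta_1,\ldots,\theta_k\in\mc B_x\}.
\]
Its fiber over $x$ is the $k$th Cartesian power of $\mc B_x$. By (D3),
\[
\dim\Omega_k\le\dim X+k(L_p-1).
\]
Now apply (D3) to the other projection. Let $j\in\{0,\ldots,n\}$ satisfy $j>\dim X-k$. The tuples
$(\theta_1,\ldots,\theta_k)$ whose fiber in $\Omega_k$ has dimension $j$ form a semialgebraic set of
dimension at most $\dim\Omega_k-j<kL_p$. By (D2), some nonzero polynomial vanishes on this set.
Let $\Delta$ be the product of these polynomials over all $j$ and $k$. If $\Delta\ne0$ at the chosen
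forms, then for each $k\in[s]$ the fiber of $\Omega_k$ over $(\theta_1,\ldots,\theta_k)$ has dimension
at most $\dim X-k$.

This fiber contains $\mc F_k\setminus\mc F$. Indeed, let $x\in\mc F_k\setminus\mc F$. Then $v(x)<0$, so by
Lemma~\ref{lem:face} some $I\in\mc I$ is critical at $x$. Since $x\in\mc C_I(\theta_i)$,
Proposition~\ref{prop:cut}(ii) gives $\theta_i\in\mc B_x$ for all $i\le k$. This proves the dimension
bound. For $k=s$ the bound is negative, so $\mc F_s\setminus\mc F$ is empty.

(ii) This follows from Lemma~\ref{lem:face} and Proposition~\ref{prop:cut}(ii).

(iii) Fix $r\le p$. The set $\{(G,\theta)\in\mc H_r\times\mc H_p\mid\theta|_r\in\mc B(G)\}$ is
semialgebraic. So membership in it is determined by the signs of finitely many polynomials
$\chi_j(G,\theta)$. For a fixed $G$, let $\chi_G$ be the product of those $\chi_j(G,\cdot)$ that are not
identically zero. Near a point $\theta$ with $\chi_G(\theta)\neq0$, all the signs are constant. The set
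$\{\theta\mid\theta|_r\in\mc B(G)\}$ has empty interior by \eqref{eq:bad}, so $\chi_G$ must vanish on it.
For all $r$ and $G$, the degree of $\chi_G$ is bounded by a number $\ell$ that depends only on $p$ and $d$.

Consider the space of polynomials on $\mc H_p$ of degree at most $\ell$ that vanish at
$\theta_1,\ldots,\theta_k$. These finite-dimensional spaces decrease with $k$, and their intersection is
$\{0\}$ by density. So the space is $\{0\}$ for some $k=k_0$. Suppose $x\in X$ and $v(x)<0$, and let
$I\in\mc I$ be critical at $x$. Then $\chi_{G_I(x)}(\theta_i)\ne0$ for some $i\le k_0$.
By Proposition~\ref{prop:cut}(ii), $x\notin\mc F_{k_0}$.
\end{proof}

The following is the main result. The only requirement beyond Assumption~\ref{ass} is that
Step~2.1 can be carried out.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and \eqref{eq:Pk} has a minimizer whenever it is feasible.
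The latter is automatic if $X$ is compact. Then the loop of Algorithm~\ref{alg} terminates
\begin{enumerate}
\item[(i)] with $k\le\dim X+1\le n+1$, for almost every choice of the forms $\theta_i$;
\item[(ii)] with $k\le1$ for every choice, if $d=2$;
\item[(iii)] with $k\le k_0$ for every dense sequence, where $k_0$ is as in Theorem~\ref{thm:exact}.
\end{enumerate}
The output $f^*$ is the optimal value of \eqref{eq:gsip}. If \eqref{eq:gsip} has a global optimizer,
then the algorithm outputs one.
\end{theorem}
\begin{proof}
If $X$ is compact, then so is the feasible set of \eqref{eq:Pk}, by Theorem~\ref{thm:kkt} and
Proposition~\ref{prop:cut}(iv). This gives the claim about minimizers.

We always have $x^k\in\mc F_k$. So once $\mc F_k=\mc F$, either \eqref{eq:Pk} is infeasible or
$v(x^k)\ge0$. Hence (i)--(iii) follow from Theorem~\ref{thm:exact}.

For $x\in\mc F$, a minimizer $u$ of $g(x,\cdot)$ over the polytope $U(x)$ lies in $\mc K(x)$ and has
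$g(x,u)\ge0$. Together with Proposition~\ref{prop:cut}(i), this shows that every $x\in\mc F$ extends to a
feasible point of \eqref{eq:Pk}. So at termination, either $\mc F=\emptyset$ and $\hat f=+\infty$, or
$\hat x$ minimizes $f$ over $\mc F$. By Farkas' lemma, the $x$-parts of the feasible points of
\eqref{eq:empty} are the points $x\in X$ with $U(x)=\emptyset$. These points and $\mc F$ make up the
feasible set of \eqref{eq:gsip}, which proves the last two statements.
\end{proof}

We add some remarks on these theorems.

First, the bounds on $k$ use only the feasibility of $x^k$. If \eqref{eq:Pk} is solved up to an
objective error $\epsilon$, the same bounds hold. The point $\hat x$ then lies exactly in $\mc F$ and is
$\epsilon$-optimal there. Further valid cuts, such as those of \cite{HNZ}, may be added at any time.

Second, the blocks can be generated on demand. The proof of Lemma~\ref{lem:face} finds a critical set $I$
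at $x^k$ with $m$ minimizations in $u$. One may add only the block $\mc C_I(\theta_i)$, where $i$ is the
first index not yet used for this $I$. If $\Delta\neq0$, the fiber of $\Omega_s$ is empty, so no $I$ is
requested more than $\dim X+1$ times.

Third, suppose $X$ is compact and is given by weak polynomial inequalities. By
Theorem~\ref{thm:exact}(i), minimizing $f$ over $\mc F$ is a single polynomial optimization problem with a
compact feasible set. The KKT constraint is not needed for this. For fixed $p$ and $d$, the problem has
$O((n+1)m^{p+1})$ variables. After a redundant ball constraint is added, the values of its Moment-SOS
hierarchy converge to $\min_{\mc F}f$ whenever $\mc F\neq\emptyset$ \cite{Las}. We do not claim that this
hierarchy has finite convergence.

Finally, there is an obstacle to removing the exponential growth in $p$. Deciding whether a quadratic form
is nonnegative on a simplex is co-NP-complete \cite{MK}. So an exact reformulation that is computable in
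polynomial time would reduce every problem in co-NP to the existential theory of the reals. We know of no
such reduction.

\subsection{Sharpness of the Bound}
Algorithm~\ref{alg} can need all $n+1$ cuts, even for an SIP on an interval.

\begin{theorem}\label{thm:sharp}
Let $n\ge1$, $p=\nu=1$, $d=4n$, $U=[-2,2]$, $X=\{x\in\re^n\mid\|x\|\le\delta\}$ and
\[
g(x,u)=(u^{2n}-1)^2-\epsilon+\sum_{j=1}^nx_ju^{2j-1}.
\]
For suitable $\epsilon,\delta>0$, there is a nonempty open set of tuples
$(\theta_1,\ldots,\theta_n)\in\Theta_1^n$ for which the loop of Algorithm~\ref{alg} does not terminate
with $k\le n$.
\end{theorem}
\begin{proof}
We arrange that $\mc F=\emptyset$ while \eqref{eq:Pk} is feasible for $k=n$. We identify a binary form $h$
with the polynomial $h(1,u)$. For polynomials $P,\theta$ of degree at most $d$, the Wronskian
$\Wr(P,\theta)=P'\theta-P\theta'$ has degree at most $2d-2$.

\emph{Roots of the Wronskian.} Let $P_0=(u^{2n}-1)^2$. For $c\in(0,1)$, let
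$\vartheta_c=1+u^d+cu^{d-2}\in\Theta_1$. Then
\[
\Wr(P_0,\vartheta_c)=u^{2n-1}(u^{2n}-1)\big[4n(1+u^{2n})+c\,u^{2n-2}(2u^{2n}+4n-2)\big],
\]
which has degree $2d-3$. At a root of the bracket on the line $\Real u=1$, the rational function
\[
R(u)=\frac{u^{2n-2}(2u^{2n}+4n-2)}{1+u^{2n}}
\]
takes the value $-4n/c$. For $n=1$ this is impossible, since $R=2$. For $n\ge2$, the function $R$ is real at
only finitely many points of the line. Otherwise $R(u)=R(2-u)$ identically, which is false because the
poles of $R$ are the roots of $u^{2n}=-1$. The bracket is even in $u$. So we can choose distinct
$c_1,\ldots,c_n\in(0,1)$ such that the only roots of each $\Wr(P_0,\vartheta_{c_i})$ with real part $\pm1$
are the simple roots $\pm1$.

A small real perturbation of $(P_0,\vartheta_{c_i})$ moves the $2d-3$ roots slightly. It creates at most one
further root, which is large and, having no conjugate partner, is real. Fix a sufficiently short interval
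$J=[1-\tau,1+\tau]$, with $(1+\tau)^d<3$. For $(P,\theta)$ close to some $(P_0,\vartheta_{c_i})$, the
Wronskian then has exactly one root $y_+$ with real part in $J$, and exactly one root $y_-$ with real part
in $-J$. Both roots are real and simple, so they depend smoothly on $(P,\theta)$.

Choose $\epsilon$, and then $\delta$, so small that the following hold for all $x\in X$. The polynomial
$g(x,\cdot)$ is close enough to $P_0$ for the above to apply, it is negative at $\pm1$, and it is positive on
$U$ outside the interior of $J\cup(-J)$. Then $\mc F=\emptyset$. Moreover, $y_+$ minimizes
$g(x,\cdot)/\theta$ on $J$, so $g(x,y_+)<0$.

\emph{A point with $n$ ties.} For $\theta_i$ near $\vartheta_{c_i}$, let $y_\pm$ be the roots that belong
to $(g(x,\cdot),\theta_i)$, and put
\[
\psi_i(x,\theta_i)=\frac{g(x,y_+)}{\theta_i(y_+)}-\frac{g(x,y_-)}{\theta_i(y_-)}.
\]
At $(x,\theta_i)=(0,\vartheta_{c_i})$ both polynomials are even. So $y_\pm=\pm y_i$ for some $y_i\in J$, and
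$\psi_i=0$. Since $y_\pm$ are critical points of the quotient, we have there
\[
\frac{\partial\psi_i}{\partial x_j}=\frac{2y_i^{2j-1}}{\vartheta_{c_i}(y_i)}.
\]
The numbers $y_i$ are distinct. Indeed, suppose $y_i=y_l=y$ with $i\ne l$, so that $n\geq 2$. At $y$, the
logarithmic derivatives of $\vartheta_{c_i}$ and $\vartheta_{c_l}$ both equal that of $g(0,\cdot)$.
Their equality means $(d-2)(1+y^d)=dy^d$. This gives $y^d=2n-1\ge3$, contrary to the choice of $J$.
So the Jacobian is a nonsingular Vandermonde matrix in $y_1^2,\ldots,y_n^2$, up to a scaling of its rows.
By the implicit function theorem, for every $(\theta_1,\ldots,\theta_n)$ near
$(\vartheta_{c_1},\ldots,\vartheta_{c_n})$ there is a point $x\in X$ with $\psi_1=\cdots=\psi_n=0$.

\emph{This point survives $n$ cuts.} A maximizer of $g(x,\cdot)$ on $[-1,1]$ lies in $(-1,1)$, so it is a
KKT point, and $g>0$ there. The two blocks with $r_I=0$ require $g(x,\pm2)\ge0$, which holds. It remains to
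check the block $I=\emptyset$ of each $\theta_i$. Let the $\lambda_l$ be the eigenvalues of $T$ with
multiplicities. For each eigenvalue $\lambda$, we need an eigenvector that leads by \eqref{eq:rule} to a
point $u$ with $g(x,u)\ge0$. Any eigenvector $\xi$ with $\eta_0^T\xi=0$ will do, since it allows $u=2$.

For binary forms, $M(h)$ is the Sylvester matrix of the two partial derivatives of $h/d$. So the gradient of
$G_\emptyset(x)-\lambda\theta_i$ vanishes at some nonzero $\zeta\in\cpx^2$, and $[\zeta]$ is an eigenvector
for $\lambda$. If $\zeta_0=0$, then $\eta_0^T[\zeta]=0$. Otherwise we scale $\zeta$ to $(1,y)$, and $y$ is a
root of $\Wr(g(x,\cdot),\theta_i)$. If $y\ne y_\pm$, then the projection of $\Real y$ onto $U$ lies outside
$J\cup(-J)$, so $g$ is positive there. If $y\in\{y_+,y_-\}$, then $\psi_i=0$ shows that both $[(1,y_+)]$ and
$[(1,y_-)]$ are eigenvectors for $\lambda$. Their difference is an eigenvector $\xi$ with $\eta_0^T\xi=0$.
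\end{proof}

\section{More General GSIPs}\label{sec:ext}

Parts (i) and (iii) of Theorem~\ref{thm:exact} rest on two properties of the cuts. They are valid for
every $\theta$. And they exclude an infeasible $x$ unless a restriction of $\theta$ is bad for a form $G(x)$,
where $G$ is taken, depending on $x$ only, from a finite list of polynomial maps. We verify these
properties in further settings.

\subsection{Multiple Robust Constraints and Unbounded Polyhedra}
Suppose there are several robust constraints $g_i(x,u)\ge0$. Take a common $d$, and let the spectral cut of
$\theta$ consist of the blocks of all the $g_i$. Both properties persist, so $\dim X+1$ cuts are again exact
for almost all choices. The number of blocks grows linearly with the number of robust constraints, whereas
the number of branches in \cite[Section~5]{HNZ} grows exponentially.

Next, suppose $U(x)$ is as in \eqref{eq:U} but possibly unbounded. Take $\nu=p$ and an even $d>\deg_ug$.
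The first paragraph of the proof of Lemma~\ref{lem:face}, the rule \eqref{eq:rule} and
Proposition~\ref{prop:cut}(i) do not use boundedness. Lemma~\ref{lem:capture}(a) applies because
$\deg P<d$. So Theorem~\ref{thm:exact}(i),(iii) remain true. In this case $v(x)$ need not be attained, and the
constraint $u\in\mc K(x)$ in \eqref{eq:Pk} has to be replaced by $u\in U(x)$.

\subsection{Nonlinear Parameter Sets}
The construction of feasible extensions for general nonlinear constraints is left open in \cite{HN,HNZ}. Let
\[
U(x)=\{u\in\re^p\mid\phi_1(x,u)\ge0,\ldots,\phi_m(x,u)\ge0\}
\]
for arbitrary nonzero polynomials $\phi_j$. Let $U^\circ(x)$ be the set where all these inequalities are strict.
As in \cite{GJS}, consider
\[
\mc F^\circ\coloneqq\{x\in X\mid g(x,u)\ge0\ \ \forall u\in U^\circ(x)\}.
\]
If $U(x)$ is the closure of $U^\circ(x)$ for all $x\in X$, then $\mc F^\circ$ is the feasible set of the GSIP.

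Take an even $d>\deg_ug+\sum_j\deg_u\phi_j$. Let $\hat g(x,z)$, $\hat\phi_j(x,z)$ and $G(x)(z)$ be the
homogenizations in $u$, all to degree $d$, of $g$, $\phi_j$ and $g\phi_1\cdots\phi_m$. For $\theta\in\Theta_p$,
let $\mc C^\circ(\theta)$ be the set of all $x$ for which there are $(z^l)\in Z_\theta(G(x))$ and vectors
$\omega^l\in\re^{m+1}$ with
\begin{equation}\label{eq:nonlin}
\omega^l\ge0,\qquad\sum_{j=0}^m\omega^l_j=1,\qquad
\omega^l_0\,\hat g(x,z^l)-\sum_{j=1}^m\omega^l_j\,\hat\phi_j(x,z^l)\ge0\qquad(l\in[N_p]).
\end{equation}

\begin{theorem}\label{thm:nonlin}
Let $X$ be a nonempty semialgebraic set and let $s=\dim X+1$. For all
$(\theta_1,\ldots,\theta_s)\in\Theta_p^s$ outside the zero set of a nonzero polynomial,
\[
\mc F^\circ=X\cap\mc C^\circ(\theta_1)\cap\cdots\cap\mc C^\circ(\theta_s).
\]
\end{theorem}
\begin{proof}
The system \eqref{eq:nonlin} is solvable in $\omega^l$ exactly when $\hat g(x,z^l)\ge0$ or
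$\hat\phi_j(x,z^l)\le0$ for some $j$.

Let $x\in\mc F^\circ$, and take any tuple in $Z_\theta(G(x))$. If $z^l_0=0$, then $\hat g(x,z^l)=0$ because
$d>\deg_ug$. If $z^l=\gamma(1,u)$ with $\gamma>0$, then $g(x,u)\ge0$ or $u\notin U^\circ(x)$. Hence
$x\in\mc C^\circ(\theta)$ for every $\theta\in\Theta_p$.

Now let $x\in X\setminus\mc F^\circ$. The set $O=\{u\in U^\circ(x)\mid g(x,u)<0\}$ is open and nonempty. The
polynomial $P=(g\phi_1\cdots\phi_m)(x,\cdot)$ is negative on $O$, vanishes on $\partial O$, and has degree
less than $d$. Suppose $\theta\notin\mc B(G(x))$. By Lemma~\ref{lem:capture}(a), every tuple in
$Z_\theta(G(x))$ contains a point $\gamma(1,y)$ with $\gamma>0$ and $y\in O$. So
$x\notin\mc C^\circ(\theta)$. The dimension count in the proof of Theorem~\ref{thm:exact}(i), with
$\mc B_x=\mc B(G(x))$, completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

The two examples below are solved by hand. They show the two ways in which single-valued extensions can fail.

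\begin{example}\label{ex:noext}
Consider the GSIP
\[
\left\{\begin{array}{cl}
\min & 4x_1^2+x_2\\
\st & x\in X=[-1,1]\times[-3,3],\\
& x_2+u(3-u)\ge0\quad\forall u\in U(x)=\{u\mid u\ge x_1,\ u\ge-x_1,\ u\le2\}.
\end{array}\right.
\]
The interior point $u=3/2$ maximizes $g(x,\cdot)$, and it is a KKT point on every branch. So the KKT
relaxation without cuts has the unique minimizer $x^0=(0,-9/4)$. The function $g(x^0,\cdot)$ has the unique
minimizer $\bar u=0$ on $U(x^0)$. A feasible extension would satisfy $q(x^0)=0$ and $q(x)\ge|x_1|$ on $X$, which
no polynomial does. Hence \cite[Algorithm~4.2]{HNZ}, started without cuts, cannot complete its first loop.

In Algorithm~\ref{alg} we can take $d=2$ and $\nu=0$. The three blocks project $x_1$, $-x_1$ and $2$ onto
$U(x)=[\,|x_1|,2\,]$. So the first spectral cut is equivalent to
\[
x_2+3|x_1|-x_1^2\ge0,\qquad x_2+2\ge0 .
\]
The algorithm stops at $k=1$, with the optimal value $-0.45$ and one of the optimizers $(\pm0.3,-0.81)$.
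\end{example}

\begin{example}\label{ex:never}
Consider the SIP
\[
\left\{\begin{array}{cl}
\min & x_3^2-x_1^2-x_2^2\\
\st & x\in X=\{x\in\re^3\mid x_1^2+x_2^2\le1,\ 0\le x_3\le1\},\\
& x_3(1+\|u\|^2)-2(x_1u_1+x_2u_2)+(\|u\|^2-1)^2\ge0\quad\forall u\in[-2,2]^2 .
\end{array}\right.
\]
Write $x'=(x_1,x_2)$. If $x_3\ge\|x'\|$, then $g(x,\cdot)\ge0$, since $1+\|u\|^2\ge2\|u\|$. If $x_3<\|x'\|$,
then $g(x,x'/\|x'\|)=2(x_3-\|x'\|)<0$. So $\mc F=\{x\in X\mid x_3\ge\|x'\|\}$, and the optimal value is $0$.

Let $q_1,\ldots,q_k:X\to[-2,2]^2$ be arbitrary continuous maps. Choose a unit vector $w$ different from all
$q_i(0)$. Then choose $\delta\in(0,1)$ such that $\|q_i(0)-w\|^2>\delta(1+\|q_i(0)\|^2)$ for all $i$.
For $x(t)=t\,(w,1-\delta)$ with $t>0$, we have
\[
g(x(t),u)\ge t\big(\|u-w\|^2-\delta(1+\|u\|^2)\big).
\]
By continuity, $x(t)$ satisfies all the cuts $g(x,q_i(x))\ge0$ when $t$ is small. Moreover, $g(0,\cdot)$ has a
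nondegenerate critical point at $u=0$, with value $1$. So for small $t$, the function $g(x(t),\cdot)$ has an
interior critical point with a positive value. Its multipliers are zero, so it lies on every KKT branch.
Finally, $f(x(t))=t^2((1-\delta)^2-1)<0$.

Thus every relaxation in \cite[Algorithm~4.2]{HNZ} has a negative optimal value, and its minimizers are
infeasible for the SIP. No loop of that algorithm terminates, for any choice of the extensions and of the
initial cuts. By Theorem~\ref{thm:main}, Algorithm~\ref{alg} almost surely stops after at most four cuts.
\end{example}

\section{Conclusions}\label{sec:con}

We have constructed set-valued feasible extensions for polynomial GSIPs with polyhedral parameter sets. They
exist for all data and are described by polynomial systems of low degree. With them, the exchange method needs
one branch and at most $n+1$ cuts on every instance, for almost all choices of the auxiliary forms, and this
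bound is attained. No finite bound holds for continuous single-valued extensions. The cuts are large when
high-dimensional faces have to be treated, and we have not tested them numerically. It would be useful to know
how their block structure can be exploited in Moment-SOS relaxations, and whether $n+1$ suitable forms can be
written down explicitly.

\end{document}
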